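# A short proof of the Central Limit Theorem for empirical losses associated with resampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction error of a learning procedure is commonly estimated by averaging losses over a resampling design. For a fixed learning set size, a theorem of Fuchs and Krautenbacher states that such an average has the normal limit of the leave-$p$-out estimator exactly when the two variances agree to first order. They also give a sufficient condition in terms of the overlaps of the learning sets. We obtain asymptotic normality from a two-line projection identity and the classical Central Limit Theorem, with no exact variance decomposition and no limit theory of $U$-statistics. The converse requires a passage from convergence in distribution to convergence of variances, which the original proof leaves unjustified. We prove it by an elementary comparison of moments, assuming only finite variance.

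*2020 Mathematics Subject Classification.* 60F05, 62G09, 62G20.

*Key words and phrases.* Incomplete $U$-statistic, resampling, design, projection, limit theorem.

## 1. Introduction

The subject of this note is the limiting distribution of error estimators obtained by resampling. A design prescribes which observations are used for learning and which for testing, and the estimator is the average of the resulting losses. Using all possible splits gives the leave-$p$-out estimator, which is a $U$-statistic. Using fewer gives an incomplete $U$-statistic whose kernel is only partly symmetric.

Fuchs and Krautenbacher [5, Theorem 5 and Lemma 7] characterize the designs which retain the normal limit of the leave-$p$-out estimator, and give a combinatorial sufficient condition. Their proof of normality has three stages. They decompose the variance exactly into four series of covariances. They then compare the estimator with the leave-$p$-out estimator, as in the theory of incomplete $U$-statistics of Blom [3] and Lee [9, Section 4.3]. Finally, they invoke the variance asymptotics and the Central Limit Theorem of Hoeffding [7] for complete $U$-statistics.

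Here, we compare the estimator directly with a sum of independent, identically distributed variables. This is the projection method of Hoeffding [7] and Hájek [6]. It is particularly short in this setting because the same sum serves for every design, and the squared distance to it is exactly the excess variance. The combinatorial condition is then checked with three covariances, and Hoeffding's two results are obtained as the special case of the maximal design. The sum involves the separate influences of an observation in learning and in testing. These also appear in Austern and Zhou [1] and in O'Connell and Speiser [10], whose limit theorems concern learning sets that grow with the sample.

The converse implication is obtained in [5] by taking variances in a distributional limit. This step is not valid in general: a perturbation may tend to zero in probability and still carry variance. Kroll [8] proves convergence of the second moments for complete $U$-statistics, but we know of no earlier proof for general designs. Our proof of the converse is therefore longer than the step it replaces.

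The underlying principle, that sums of bounded degree in independent variables have comparable moments, is classical; see de la Peña and Giné [4, Chapter 3]. We use moments of order slightly *below* two, which avoids truncation, decoupling and additional integrability assumptions. The tool is a weak form of an inequality of Ricard and Xu [11], and we include its short proof.

Section 2 fixes the notation. Section 3 contains all that is needed for asymptotic normality. Section 4 is used only for the converse. In Section 5, we state and prove the theorem, and deduce that the combinatorial condition cannot be weakened.

## 2. The set-up

**2.1. The loss and its estimators.** Let $Z_1,Z_2,\dots$ be independent observations with common distribution $P$, and fix a learning set size $g\ge1$. For a set $S$ of $g$ indices and an index $a\notin S$, let $\Gamma(S;a)$ be the loss at $Z_a$ of a procedure fitted to $(Z_i)_{i\in S}$, or the difference of two such losses. We only use that $\Gamma(S;a)$ is a fixed measurable function of these $g+1$ observations, symmetric in the $g$ learning observations.

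A *design* for the sample size $n$ is a non-empty, non-random collection $\mathscr T$ of such pairs $(S,a)$ with indices in $\{1,\dots,n\}$. It defines the unbiased estimator
$$\widehat\Theta(\mathscr T):=\frac1{|\mathscr T|}\sum_{(S,a)\in\mathscr T}\Gamma(S;a)$$
of $\Theta:=\mathbb E\,\Gamma(S;a)$. The maximal design $\mathscr T_{\star,n}$ contains all pairs and gives the leave-$p$-out estimator, where $p=n-g$.

We write $\mathbb V$ for the variance and $\|\cdot\|_q$ for the $L^q$-norm. Define the centered functions $u$ and $v$ by
$$u(Z_i):=\mathbb E(\Gamma(S;a)\mid Z_i)-\Theta\quad(i\in S),\qquad v(Z_a):=\mathbb E(\Gamma(S;a)\mid Z_a)-\Theta .$$
They do not depend on the choice of $S$, $a$ and $i$. Put
$$\varphi:=gu+v,\qquad \sigma^2:=\mathbb E\varphi^2=g^2\,\mathbb Eu^2+2g\,\mathbb E(uv)+\mathbb Ev^2 .$$

**Assumption 1.** *We have $\mathbb E\,\Gamma(S;a)^2<\infty$ and $\sigma>0$.*

*Remark 1.* This assumption is in force throughout, as it is in the proof of [5, Theorem 5]: our $\sigma^2$ is the limit in [5, Equation (6)], which is taken there to be non-zero.

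The theorem is false without non-degeneracy. Let $g=1$, let the responses be fair random signs, predict the response of the learning observation, and use the misclassification loss. The kernel is then $(1-Y_1Y_2)/2$, and the standardized leave-$p$-out estimator itself converges to $(1-\chi_1^2)/\sqrt2$.

**2.2. The overlap condition.** A design is *test-complete* if each of its learning sets $S$ occurs with every $a\notin S$. Draw $(S,a)$ and $(S',a')$ independently and uniformly from a design $\mathscr T_n$, and put $c:=|S\cap S'|$. We denote probabilities and expectations with respect to this draw by $\mathbb P_{\mathscr T_n}$ and $\mathbb E_{\mathscr T_n}$. The conditions (25) and (26) of [5] read
$$n\,\mathbb P_{\mathscr T_n}(c=1)\to g^2,\qquad n\,\mathbb P_{\mathscr T_n}(c\ge2)\to0. \tag{1}$$
The maximal designs satisfy (1), because for them the probability of $c=j$ is
$$\binom gj\binom{n-g}{g-j}\Big/\binom ng\sim\binom gj\frac{g!}{(g-j)!}\,n^{-j}.$$

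## 3. The linear approximation

**3.1. One sum for all designs.** Given a design $\mathscr T_n$ for the sample size $n$, let
$$X_n:=\sqrt n\,\big(\widehat\Theta(\mathscr T_n)-\Theta\big),\qquad L_n:=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Z_i).$$

**Lemma 1.** *For every design, $\mathbb E(X_n-L_n)^2=\mathbb EX_n^2-\sigma^2$.*

*Proof.* Each $\Gamma(S;a)$ has covariance $g\,\mathbb E(u\varphi)+\mathbb E(v\varphi)=\sigma^2$ with $\sum_i\varphi(Z_i)$. Averaging over the design gives $\mathbb E(X_nL_n)=\sigma^2=\mathbb EL_n^2$. Now expand the square. □

**3.2. The limiting variance.** Only the first-order part of the covariance count in [5] is needed.

**Lemma 2.** *If the designs $\mathscr T_n$ are test-complete and satisfy (1), then $\mathbb EX_n^2\to\sigma^2$. In particular, $n\mathbb V(\widehat\Theta(\mathscr T_{\star,n}))\to\sigma^2$.*

*Proof.* We have $\mathbb EX_n^2=n\,\mathbb E_{\mathscr T_n}C$, where $C:=\operatorname{Cov}(\Gamma(S;a),\Gamma(S';a'))$ is computed for fixed pairs. If the two pairs share at most one index, conditioning on the shared observation, if any, shows that $C$ equals
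$$C_1:=c\,\mathbb Eu^2+(\mathbb 1_{a\in S'}+\mathbb 1_{a'\in S})\,\mathbb E(uv)+\mathbb 1_{a=a'}\,\mathbb Ev^2 .$$
Given $S$ and $S'$, test-completeness makes $a$ and $a'$ independent and uniform on the respective complements. So the events $a\in S'$ and $a'\in S$ each have conditional probability $(g-c)/(n-g)$, and $a=a'$ has conditional probability $(n-2g+c)/(n-g)^2$. By (1) and $c\le g$, we have $n\,\mathbb E_{\mathscr T_n}c\to g^2$. Hence
$$n\,\mathbb E_{\mathscr T_n}C_1\to g^2\,\mathbb Eu^2+2g\,\mathbb E(uv)+\mathbb Ev^2=\sigma^2 .$$
The pairs share two or more indices only if $c\ge2$, or $c=1$ and one of these three events occurs, or both $a\in S'$ and $a'\in S$. The probability of this is at most
$$\mathbb P_{\mathscr T_n}(c\ge2)+\mathbb P_{\mathscr T_n}(c=1)\,O(n^{-1})+O(n^{-2})=o(n^{-1}).$$
Since $C$ and $C_1$ are bounded uniformly in $n$, it follows that $n\,\mathbb E_{\mathscr T_n}(C-C_1)\to0$. □

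## 4. A comparison of moments

**4.1. Integrating out one observation.** For a square-integrable function $F$ of $Z_1,\dots,Z_n$, let $E_iF$ be its integral with respect to $Z_i$. For $1<q<2$, put
$$\kappa_q:=q(q-1)2^{q-3}.$$
Then $0<\kappa_q<1$, and $\kappa_q\to1$ as $q\uparrow2$.

Ricard and Xu [11, Theorem 1], building on Ball, Carlen and Lieb [2], prove the next inequality with the sharp constant $q-1$. Like them, we combine a second derivative with Hölder's inequality. The proof is short because any constant tending to one suffices for us.

**Lemma 3.** *We have $\|F\|_q^2\ge\|E_iF\|_q^2+\kappa_q\|F-E_iF\|_q^2$.*

*Proof.* We may assume $\|F\|_q=1$. Put $B:=E_iF$, $D:=F-B$ and $M:=|F|+|B|$. By Jensen's inequality, $\|B\|_q\le1$, and so $\|M\|_q\le2$.

The derivative of $|x|^q$ is absolutely continuous on $[-M,M]$, and the second derivative is at least $q(q-1)M^{q-2}$ for $0<|x|\le M$. Taylor's formula therefore gives
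$$|F|^q\ge|B|^q+q\operatorname{sgn}(B)|B|^{q-1}D+\tfrac12q(q-1)D^2M^{q-2},$$
where the last term is read as zero if $M=0$. The middle term has mean zero, since $B$ does not involve $Z_i$ and $E_iD=0$. Hölder's inequality with exponents $2/q$ and $2/(2-q)$ gives
$$\|D\|_q^2\le\mathbb E(D^2M^{q-2})\,\|M\|_q^{2-q}\le2^{2-q}\,\mathbb E(D^2M^{q-2}).$$
Taking expectations in the Taylor bound, we obtain $1\ge\|B\|_q^q+\kappa_q\|D\|_q^2\ge\|B\|_q^2+\kappa_q\|D\|_q^2$. □

**4.2. A bound that is uniform in the design.** We now iterate Lemma 3 as in [11, Corollary 4]. Because the kernel is fixed, all the resulting terms are copies of elements of a single finite-dimensional space.

**Lemma 4.** *There are constants $\rho_q$, independent of $n$ and of the design, such that $\|X_n\|_q\ge\rho_q\|X_n\|_2$ for $1<q<2$, and $\rho_q\to1$ as $q\uparrow2$.*

*Proof.* For $A\subseteq\{1,\dots,n\}$, define the Hoeffding component
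$$F_A:=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\,F .$$
Apply Lemma 3 with $i=1$, then to both resulting terms with $i=2$, and so on. Do the same with the identity $\|F\|_2^2=\|E_iF\|_2^2+\|F-E_iF\|_2^2$. This yields
$$\|F\|_q^2\ge\sum_A\kappa_q^{|A|}\|F_A\|_q^2,\qquad\|F\|_2^2=\sum_A\|F_A\|_2^2. \tag{2}$$

Let $\mathscr V\subset L^2$ be the span of the finitely many variables $(\Gamma(S;a)-\Theta)_A$ with $A\subseteq S\cup\{a\}=\{1,\dots,g+1\}$. This non-zero space depends neither on $n$ nor on the design. Its unit sphere is compact, and on it the continuous functions $f\mapsto\|f\|_q$ increase to $1$ as $q\uparrow2$. By Dini's theorem,
$$m_q:=\min\{\|f\|_q: f\in\mathscr V,\ \|f\|_2=1\}\to1 .$$

Now take $F=X_n$. The operators $E_i$ commute, and $1-E_i$ annihilates functions that do not involve $Z_i$. So only pairs with $A\subseteq S\cup\{a\}$ contribute to $F_A$. In particular, $F_A=0$ if $|A|>g+1$.

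If $|A|=k\le g+1$, rename the observations indexed by $A$ as $Z_1,\dots,Z_k$. In each contributing summand, the other $g+1-k$ observations are integration variables, and we may call them $Z_{k+1},\dots,Z_{g+1}$. Thus $F_A$ has the distribution of an element of $\mathscr V$, and $\|F_A\|_q\ge m_q\|F_A\|_2$. By (2), we can take $\rho_q:=\kappa_q^{(g+1)/2}m_q$. □

## 5. The Central Limit Theorem

**5.1. Statement and proof.** The following comprises Theorem 5, Lemma 7 and Corollary 2 of [5]. For the equivalence, the designs need not be test-complete, and the number of learning sets need not tend to infinity.

**Theorem 1.** *Let $g$ be fixed, let Assumption 1 hold, and let a design $\mathscr T_n$ be given for each sufficiently large $n$. Then these two statements are equivalent as $n\to\infty$:*

(i) $\ n\big(\mathbb V(\widehat\Theta(\mathscr T_n))-\mathbb V(\widehat\Theta(\mathscr T_{\star,n}))\big)\to0$;

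(ii) $\ \big(\widehat\Theta(\mathscr T_n)-\Theta\big)\,\mathbb V(\widehat\Theta(\mathscr T_{\star,n}))^{-1/2}\to\mathscr N(0,1)$ *in distribution.*

*Both hold if the designs are test-complete and satisfy (1). Whenever they hold, (ii) remains true with $\mathbb V(\widehat\Theta(\mathscr T_n))$ in place of $\mathbb V(\widehat\Theta(\mathscr T_{\star,n}))$.*

*Proof.* Let $s_n:=\|X_n\|_2$, and let $N$ be standard normal. By Lemma 2, $n\mathbb V(\widehat\Theta(\mathscr T_{\star,n}))\to\sigma^2$. So (i) says that $s_n\to\sigma$, and (ii) says that $X_n\to\sigma N$ in distribution.

(i) $\Rightarrow$ (ii): By Lemma 1, $X_n-L_n\to0$ in $L^2$. By the classical Central Limit Theorem, $L_n\to\sigma N$ in distribution. Hence the same holds for $X_n$.

(ii) $\Rightarrow$ (i): By Lemma 1, $s_n\ge\sigma$. Let $r\in[0,1]$ be any limit point of $\sigma/s_n$. Along a subsequence, $X_n/s_n\to rN$ in distribution. These variables have second moment one, so the variables $|X_n/s_n|^q$ are uniformly integrable for $1<q<2$. Along the subsequence, Lemma 4 gives
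$$\rho_q\le\lim\|X_n/s_n\|_q=r\|N\|_q\le r .$$
Letting $q\uparrow2$ shows that $r=1$. Hence $s_n\to\sigma$.

Finally, for test-complete designs, (1) implies (i) by Lemma 2. Under (i), the ratio of the two variances tends to one, which gives the last assertion. □

**5.2. Necessity of the overlap condition.** The introduction of [5] asks for a necessary condition on the design. For the Central Limit Theorem in the form (ii), required of all distributions and procedures, the converse implication provides one.

**Corollary 1.** *A sequence of test-complete designs satisfies (ii) for all $P$ and $\Gamma$ obeying Assumption 1 if and only if it satisfies (1).*

*Proof.* Only necessity remains to be shown. Let the $Z_i$ be fair random signs, and let $\Gamma(S;a)=\prod_{i\in S}(1+Z_i)$. This is the absolute error loss when the product is used to predict a response equal to zero. Here $u(z)=z$, $v=0$ and $\sigma^2=g^2$, and the covariance of two losses is $2^c-1$. So (ii), Theorem 1 and Lemma 2 give $n\,\mathbb E_{\mathscr T_n}(2^c-1)\to g^2$.

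On the other hand, $2^c-1\ge c+\mathbb 1_{c\ge2}$, and by the Cauchy–Schwarz inequality
$$\mathbb E_{\mathscr T_n}c=\sum_{i=1}^n\mathbb P_{\mathscr T_n}(i\in S)^2\ge g^2/n .$$
It follows that $n\,\mathbb P_{\mathscr T_n}(c\ge2)\to0$ and $n\,\mathbb E_{\mathscr T_n}c\to g^2$. Since $c\le g$, these two limits imply (1). □
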